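# The Price of Corruption in High-Dimensional Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of online convex optimization when $k$ of the $T$ gradients are replaced by arbitrary vectors. Known bounds charge $kG$ for the corruption, where the largest gradient norm $G$ typically grows like $\sqrt d$. We show that the right charge is the *resilience* $\rho$: the largest total that $k$ true gradients contribute along one direction. Against comparators of norm $D$, we obtain regret $D(\sum_t\|g_t\|^2)^{1/2}+O(D\rho\log T)$. Up to the logarithm, this is optimal on every class of gradient sequences closed under sign changes. The logarithm is necessary in the worst case. If the gradients have second moment at most $\sigma^2$ in every direction and $\varepsilon=k/T\ge 1/d$, the minimax average regret is
$$\Theta\Big(\sigma D\min\big\{1,\ \sqrt{d/T}+\sqrt{\varepsilon}\,\log d\big\}\Big),$$
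and it is attained in polynomial time. We also give versions for unconstrained comparators, for unknown gradient scale, and with nearly linear running time.

## 1 Introduction

We study online convex optimization (OCO) with corrupted feedback. In round $t$ a learner plays $w_t\in\mathcal W\subseteq\mathbb R^d$ and suffers a convex loss $\ell_t(w_t)$ with subgradient $g_t$. It observes only a report $\tilde g_t$, which equals $g_t$ in all but $k$ rounds. Its performance against a comparator $u\in\mathcal W$ is measured with the true gradients:
$$R_T(u):=\sum_{t=1}^T\langle g_t,w_t-u\rangle\ \ge\ \sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

Let $G=\max_t\|g_t\|$. On domains of diameter $D$, van Erven et al. (2021) bound the regret on the uncorrupted rounds by $O(DG(\sqrt T+k))$. Zhang and Cutkosky (2025) obtain $R_T(u)=\tilde O(\|u\|G(\sqrt T+k))$ on $\mathbb R^d$, with an extra $k(\|u\|^2+G^2)$ if $G$ is unknown. Both papers show that the term $kG$ is necessary, using one-dimensional examples.

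In high dimension this term is often prohibitive. Gradients with second moment $\sigma^2$ in every direction have norm about $\sigma\sqrt d$. A corruption rate $\varepsilon$ then contributes $D\sigma\varepsilon\sqrt d$ to the bound on the average regret. Once $\varepsilon>1/\sqrt d$, this is worse than always playing $0$.

Removing such dimension factors is the central achievement of algorithmic robust statistics (Diakonikolas et al., 2016; Lai et al., 2016). For a batch of i.i.d. samples with bounded covariance, corruption costs $O(\sigma\sqrt\varepsilon)$ in mean estimation and $O(D\sigma\sqrt\varepsilon)$ in convex optimization (Diakonikolas et al., 2019; Gao et al., 2025). More generally, the estimation error is governed by resilience (Steinhardt et al., 2018). Sequential versions assume an i.i.d. stream (Diakonikolas et al., 2022) or a fixed population of sensors observing a common distribution (Kane et al., 2023). To our knowledge, no such guarantee was known for adversarial losses.

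**Contributions and Organization.** Sections 2 and 3 give the setting and explain the difficulty. Section 4 reduces corrupted OCO to offline outlier removal. Section 5.1 replaces $kG$ by the resilience $\rho\le kG$, at the cost of one logarithm. Section 5.2 proves that both $\rho$ and the logarithm are necessary, and derives the minimax rate in the abstract. That rate shows that the tolerable corruption fraction is of order $1/\log^2 d$. This is far above $1/\sqrt d$, but below the constant fraction tolerable in the batch setting. Section 6 removes prior knowledge of $\|u\|$ and $\rho$. Up to logarithms, its bounds contain the upper bounds of the two OCO papers above.

## 2 Notation and Problem Setup

**Notation.** Vector norms are Euclidean, and $v_1,\dots,v_d$ is an orthonormal basis. For a sequence $z$ and $B\subseteq[T]$, let $z(B)=\sum_{t\in B}z_t$. Put $L=\lfloor\log_2T\rfloor+1$ and $\log_2^+=\max(0,\log_2)$. Let $\beta(t)$ be the largest power of two dividing $t$, and define the block
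$$I_t=\{t-\beta(t)+1,\dots,t\}.$$
It has *level* $j\in\{0,\dots,L-1\}$ if $\beta(t)=2^j$. Blocks of the same level are disjoint.

**Problem Setup.** The domain $\mathcal W$ is closed, convex and contains $0$. The set $\mathcal C=\{t:\tilde g_t\ne g_t\}$ has at most $k$ elements, and the learner knows the integers $1\le k\le T$. Define
$$V=\sum_t\|g_t\|^2,\qquad \Lambda=\Big\|\sum_tg_tg_t^\top\Big\|_{\rm op},\qquad \rho=\max_{\|v\|\le1}\ \max_{|B|\le k}\ \sum_{t\in B}|\langle g_t,v\rangle| .$$
The last quantity is an uncentered form of the resilience of Steinhardt et al. (2018). It satisfies
$$G\le\rho\le\min\{kG,\sqrt{k\Lambda}\}.$$
If $\frac1T\sum_t|\langle g_t,v\rangle|^p\le\sigma^p$ for every unit $v$, Hölder's inequality gives $\rho/T\le\sigma(k/T)^{1-1/p}$.

Our upper bounds allow adaptive adversaries. They hold simultaneously for all sequences $g$ that differ from the reports in at most $k$ rounds. Setting $g_t=0$ on the outliers therefore also bounds the robust regret of van Erven et al. (2021).

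## 3 Challenges in High Dimension

A corrupted gradient can have an ordinary norm and become suspicious only when later reports point the same way. The learner must therefore be able to reconsider old reports.

Even perfect detection is not enough, because the learner still pays $\langle g_t,w_t\rangle$ in a corrupted round. Let $d\ge k$ and $T=k(2k+1)$. For $i=1,\dots,k$, present $k$ gradients $-v_i$, then a gradient $\sqrt k\,v_i$ reported as $0$, then $k$ gradients $v_i$. Gradient descent on $\mathbb R^d$ from the origin with step size $\eta$ has $R_T(0)\ge\eta k^{5/2}$. On the other hand, $m=\min\{T,\lceil1/\eta\rceil\}$ gradients $-v_1$ followed by zeros give $R_T(v_1)\ge m/2$.

Both sequences have $\sqrt V+\rho=O(\sqrt T)$, yet every step size incurs regret $\Omega(T^{5/8})$ on one of them. Each new direction that the iterates visit can be attacked separately. We need to control their movement on every time scale.

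## 4 Robustification through Dyadic Anchoring

Our protocol estimates the gradient sum on each block when that block ends. It then regularizes toward one earlier iterate for each time scale that has just been completed.

> **Algorithm 1 (General protocol).** Input: weights $a_0,\dots,a_{L-1}>0$. Set $x_0=0$. For $t=1,\dots,T$:
>
> 1. Play $w_t=x_{t-1}$ and receive $\tilde g_t$.
> 2. Select a set $S_t\subseteq I_t$ of reports to trust.
> 3. Set $h_t=\tilde g(S_t)-h(I_t\setminus\{t\})$, so that $h(I_t)=\tilde g(S_t)$.
> 4. Update
> $$x_t=\arg\min_{x\in\mathcal W}\ \langle h_t,x\rangle+\frac12\sum_{j:\,2^j\mid t}a_j\|x-x_{t-2^j}\|^2.\tag{1}$$

Step 3 is the tree aggregation used in differential privacy (Dwork et al., 2010; Chan et al., 2011). There the block errors are independent noise, whereas ours are adversarial. Step 4 is an online form of the prox multi-point method of Karmarkar et al. (2026), who introduced such anchors to bound iterate movement in matrix games. Our observation is that this movement bound is the one needed to cancel adversarial errors in the tree.

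With $e=g-h$, the regret is
$$R_T(u)=\underbrace{\sum_t\langle g_t,x_{t-1}-x_t\rangle}_{\text{lag}}+\underbrace{\sum_t\langle h_t,x_t-u\rangle}_{\text{surrogate regret}}+\underbrace{\sum_t\langle e_t,x_t\rangle}_{\text{error}}-\underbrace{\langle e([T]),u\rangle}_{\text{bias}}.\tag{2}$$
Like Zhang and Cutkosky (2025), we cancel the error with a negative term. Theirs measures the size of the iterates, and ours measures their movement. Define
$$E_j(e)=\Big(\sum_{t:\,\beta(t)=2^j}\|e(I_t)\|^2\Big)^{1/2},\qquad\Delta(e)=\sum_jE_j(e).$$

**Lemma 4.1.** Let $0\le t_0\le n\le T$. Set $x_t=0$ for $t\le t_0$ and use (1) for $t_0<t\le n$. Put
$$M_j=\sum_{1\le t\le n,\ 2^j\mid t}\|x_t-x_{t-2^j}\|^2,\qquad y_j=x_{2^j\lfloor n/2^j\rfloor}.$$
For all $u\in\mathcal W$ and all sequences $h,e$:

- (a) $\sum_{t_0<t\le n}\langle h_t,x_t-u\rangle\le\sum_ja_j\big(\langle y_j,u\rangle-\frac12\|y_j\|^2-\frac12M_j\big)$.
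- (b) $\sum_{t_0<t\le n}\langle e_t,x_t\rangle\le\sum_jE_j(e)\sqrt{M_j+\|y_j\|^2}$.
- (c) $\|e([T])\|\le\Delta(e)$ and $(\sum_t\|e_t\|^2)^{1/2}\le\sqrt2\,\Delta(e)$.

It remains to make each $E_j$ small. An error of $O(\rho)$ per block would not suffice, since all blocks of a level must share one budget. The following definition expresses this.

A *filter* with integer slack $\alpha\ge2$ and threshold $q^*$ receives a scale $q>0$ and the reports on a block $I$. It returns $S\subseteq I$ and a cost $c\ge|I\setminus S|$ such that:

- **(F1)** $\|\tilde g(B)\|^2\le\frac{\alpha q^2}{k}(|B|+c)$ for all $B\subseteq S$ with $|B|\le k$.
- **(F2)** If $q\ge q^*$, the costs on any family of disjoint blocks sum to at most $\alpha k$.

**Lemma 4.2.** If disjoint blocks $I$ are filtered at scale $q$ with outputs $S_I$ and total cost at most $\alpha k$, then
$$\Big(\sum_I\|\tilde g(S_I)-g(I)\|^2\Big)^{1/2}\le2\alpha(q+\rho).$$

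**Lemma 4.3.** The following filters exist.

| Filter | Threshold $q^*$ | Slack $\alpha$ | Time on a block of length $n$ |
|---|---|---|---|
| Exhaustive | $\rho$ | $2$ | exponential |
| Semidefinite | $\sqrt{k\Lambda}$ | $2$ | polynomial |
| Fast | $\min\{kG,\sqrt{k\Lambda}\}$ | $O(L^2)$ | $\tilde O(nd)$ |

The first two are deterministic. The third is randomized, and with probability $1-\delta$ it satisfies (F1) and (F2) on all calls of a run.

These lemmas are proved in Appendix A.

## 5 Robust Learning with Knowledge of the Resilience

### 5.1 The Algorithm and Regret Guarantee

Suppose the learner is given positive numbers $D$, $\nu\ge\sqrt V$ and $q\ge\rho$. Set
$$F_j=\min\{8q,\,2^{j/2}\nu\},\qquad a_j=\big(F_j+\nu\,\mathbb 1\{j=0\}\big)/D.$$
On levels with $F_j=8q$, obtain $S_t$ from the exhaustive filter at scale $q$. On the other levels, take $S_t=\emptyset$.

**Theorem 5.1.** With these choices, Algorithm 1 guarantees, for all $u\in\mathcal W$ with $\|u\|\le D$,
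$$R_T(u)\le D\nu+28\,Dq\,\min\Big\{L,\ 5+\log_2^+\frac{T\nu^2}{q^2}\Big\}.$$
If $q\ge\sqrt{k\Lambda}$, the semidefinite filter gives the same bound in polynomial time, with one projection onto $\mathcal W$ per round.

The proof is in Appendix B. The first term is the usual regret bound of tuned gradient descent, with the same constant. The second has no dependence on $d$.

### 5.2 Lower Bounds

Here $\mathcal W$ contains the ball of radius $D$ around $0$. The learner may be randomized, with integrable iterates. All lower bounds use linear losses and reports fixed in advance. Proofs are in Appendix C.

**Theorem 5.2.** Fix any sequence $g^0$, with parameters $V$ and $\rho$. For every learner, even one that knows $g^0$, there are gradients $g_t=\pm g_t^0$, reports with at most $k$ corruptions, and $u$ with $\|u\|=D$ such that
$$\mathbb E R_T(u)\ge D\max\{\sqrt{V/3},\ \rho\}.$$

Thus, on *every* class of sequences closed under sign changes, the minimax regret is $D\sup(\sqrt V+\rho)$ up to a factor $O(L)$. The next theorem shows that this factor cannot be removed in general.

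**Theorem 5.3.** Let $n=\min\{d,k\}\ge2$ and suppose $\lfloor T/k\rfloor\ge(1+\ln n)^2$. For every $q>0$ and every learner, there are gradients with $\max\{\sqrt V,\rho\}\le\sqrt{k\Lambda}\le q$, reports with at most $k$ corruptions, and $u$ with $\|u\|=D$ such that
$$\mathbb E R_T(u)\ge\tfrac1{12}Dq\ln n.$$

Together, these results settle the case of bounded second moments up to universal constants.

**Corollary 5.4.** Let $d\ge2$ and $\varepsilon=k/T\ge1/d$. Over sequences with $\frac1T\sum_tg_tg_t^\top\preceq\sigma^2\mathrm{Id}$ and comparators with $\|u\|\le D$, the minimax value of $\mathbb ER_T(u)/T$ is
$$\Theta\Big(\sigma D\min\big\{1,\ \sqrt{d/T}+\sqrt\varepsilon\,\log d\big\}\Big).$$
A deterministic polynomial-time learner attains it.

## 6 Robust Learning with Unknown Comparator Norm and Resilience

### 6.1 Adaptive Filtering and Restarts

Fix a filter from Lemma 4.3 and an initial scale $\tau>0$. Each level keeps its own scale $q$, initially $\tau$, and the total cost of the blocks accepted at that scale. Whenever a new block would raise this total above $\alpha k$, we double $q$, reset the total, and filter the block again. This determines $S_t$ and $h_t$.

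The learner cannot observe $e$, but it can observe its own movement. By Lemma 4.1(a), large movement produces a gain, which can pay for a larger step size. This is a variant of the reward doubling of McMahan and Streeter (2012).

> **Algorithm 2 (Restarts).** Input: positive sequences $(r_i),(b_i)$ with $r_{i+1}\le2r_i$ and $b_{i+1}\le2b_i$. Start with $s=\tau$ and $i=0$.
>
> At the start of each *epoch*, reset all past iterates to $0$, and set $\Gamma_i=b_i+6s$ and $a_j=\Gamma_i/r_i$ for every $j$. Continue Algorithm 1 with the same round numbers and the same sequence $h$. After round $t$, let $H_t=\sum_{t'\le t}\|h_{t'}\|^2$.
>
> 1. If $H_t>s^2$, set $s=2\sqrt{H_t}$ and $i=0$. Begin a new *stage* and a new epoch.
> 2. Otherwise, if the epoch's movement $\sum_jM_j$ exceeds $r_i^2$, increase $i$ by one and begin a new epoch.

### 6.2 The Regret Guarantee

In regret bounds, $\tilde O$ hides powers of $L$, $\log(2+q^*/\tau)$ and $\log(2+\|u\|/r)$. Running times may also hide powers of $\log(2d/\delta)$.

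**Theorem 6.1.** Let $q^*$ be the threshold of the filter. Each of the following is achieved by a choice of inputs to Algorithm 2.

- (i) Given $\tau\ge q^*$ and any $r>0$, for all $u\in\mathcal W$,
$$R_T(u)\le\tilde O\big(r\tau+\|u\|(\sqrt V+\tau)\big).$$
- (ii) Given any $\tau,D>0$, for all $u\in\mathcal W$ with $\|u\|\le D$,
$$R_T(u)\le\tilde O\big(D(\tau+\sqrt V+q^*)\big).$$
- (iii) Given any $\gamma,r>0$, with $\tau=\gamma r$, for all $u\in\mathcal W$,
$$R_T(u)\le\tilde O\big(\|u\|\sqrt V+\gamma(r^2+\|u\|^2)+(q^*)^2/\gamma\big).$$

With the exhaustive filter, these hold deterministically with $q^*=\rho$. With the fast filter, with probability $1-\delta$ they hold with $q^*=\min\{kG,\sqrt{k\Lambda}\}$, and the total time is $\tilde O(dT)$ plus one projection per round.

The proof is in Appendix D. Part (ii) needs no information about the gradients. By Theorem 5.2, it matches every learner that is told the sequence up to signs, apart from logarithms and the term $D\tau$. Taking $\tau=kG$ in (i) and $\gamma=k$ in (iii) recovers the two bounds of Zhang and Cutkosky (2025) quoted in Section 1.

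## 7 Conclusion

Resilience determines the cost of corruption in adversarial OCO, as it does in batch estimation. In the worst case, the online problem costs one additional logarithm. Several questions remain. We have not determined the rate up to constants for $\varepsilon<1/d$, and our algorithms store past reports. Our bound for general $\rho$ takes exponential time, and Hopkins and Li (2019) give evidence that exploiting resilience is hard even offline.

## Appendix A. Anchoring and Filters

### Proof of Lemma 4.1

Optimality in (1) gives
$$\langle h_t,x_t-u\rangle\le\sum_{j:\,2^j\mid t}a_j\langle x_t-x_{t-2^j},u-x_t\rangle.$$
Apply the identity
$$\langle x-x',u-x\rangle=\langle x-x',u\rangle-\tfrac12(\|x\|^2-\|x'\|^2)-\tfrac12\|x-x'\|^2.$$
For each $j$, the first two terms telescope over the multiples of $2^j$. This proves (a).

The set $I_t\setminus\{t\}$ is the disjoint union of the blocks $I_{t-2^j}$ with $2^j<\beta(t)$. These are exactly the blocks $I_m$ with $m+\beta(m)=t$. Hence, for any $z_1,\dots,z_T$, extended by zero after $T$,
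$$\sum_t\langle e_t,z_t\rangle=\sum_{m\le T}\langle e(I_m),z_m-z_{m+\beta(m)}\rangle\le\sum_jE_j(e)\Big(\sum_{m\le T:\,\beta(m)=2^j}\|z_m-z_{m+2^j}\|^2\Big)^{1/2}.$$

For (b), take $z_t=x_t\mathbb 1\{t\le n\}$. The inner sum involves consecutive multiples of $2^j$, so it is at most $M_j+\|y_j\|^2$.

For (c), first take $z$ constant on $[T]$. Each inner sum then has at most one nonzero term, which gives the first claim. For general $z$, the pairs $\{m,m+2^j\}$ of one level are disjoint, so each inner sum is at most $2\sum_t\|z_t\|^2$. Taking $z=e$ gives the second claim. ∎

### Proof of Lemma 4.2

If disjoint sets $B_i$ have total size at most $mk$ for an integer $m$, then with independent uniform signs $\omega_i$,
$$\sum_i\|g(B_i)\|^2=\mathbb E\Big\|\sum_i\omega_ig(B_i)\Big\|^2\le m^2\rho^2.\tag{3}$$
Indeed, each signed sum splits into $m$ signed sums of at most $k$ gradients.

Now write
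$$\tilde g(S_I)-g(I)=\tilde g(S_I\cap\mathcal C)-g\big((I\setminus S_I)\cup(I\cap\mathcal C)\big).$$
By (F1), the squared norms of the first terms sum to at most $\alpha(\alpha+1)q^2$. The sets in the second terms have total size at most $(\alpha+1)k$. By (3), the squared norms of those terms sum to at most $(\alpha+1)^2\rho^2$. The triangle inequality finishes the proof. ∎

### Proof of Lemma 4.3

Write $\lambda=q^2/k$ and $k_I=|I\cap\mathcal C|$.

**Exhaustive filter.** Return a pair $(S,c)$ that minimizes $c$ subject to $c\ge|I\setminus S|$ and (F1) with $\alpha=2$. To check (F2), let $q\ge\rho$ and define
$$\mu_I=\max_{B\subseteq I,\ |B|\le k}\Big(\frac{\|g(B)\|^2}{2\lambda}-|B|\Big)\ge0.$$
The pair $(I\setminus\mathcal C,\ k_I+\mu_I)$ is admissible. So it suffices to show that $\sum_I\mu_I\le k$ over disjoint blocks.

List maximizers $B_I$ for the blocks with $\mu_I>0$. Suppose their total size exceeds $k$, and take the shortest initial part of the list with this property. Over this part,
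$$\sum\|g(B_I)\|^2>2\lambda k\ge2\rho^2.$$
But applying (3) separately to its last set and to its other sets bounds the same sum by $2\rho^2$, a contradiction. The total size is therefore at most $k$, and (3) gives $\sum_I\mu_I\le\rho^2/(2\lambda)\le k/2$.

**Semidefinite filter.** As in Cheng et al. (2019), we use a packing program. Maximize $\sum_{t\in I}\xi_t$ over $\xi\in[0,1]^I$ subject to $\sum_t\xi_t\tilde g_t\tilde g_t^\top\preceq\lambda\,\mathrm{Id}$. Find a feasible point within $1/4$ of the optimum. Return $S=\{t:\xi_t\ge1/2\}$ and $c=|I\setminus S|$.

Then $\sum_{t\in S}\tilde g_t\tilde g_t^\top\preceq2\lambda\,\mathrm{Id}$, and (F1) follows by Cauchy–Schwarz. If $\lambda\ge\Lambda$, the indicator of $I\setminus\mathcal C$ is feasible, so $c\le2\sum_t(1-\xi_t)\le2k_I+1/2$. Since $c$ is an integer, $c\le2k_I$, which gives (F2).

**Fast filter.** We run two procedures and keep the larger set $S$, with $c=|I\setminus S|$. The first keeps the reports of norm at most $q/k$. It satisfies (F1), and it deletes at most $k_I$ reports if $q\ge kG$.

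The second adapts the filters of Dong et al. (2019) and Diakonikolas et al. (2022). Let $p$ be the least odd integer with $p\ge\max\{3,\log_2T\}$, and let $\alpha=p^2+1$. Start with $S=\{t\in I:\|\tilde g_t\|^2\le\lambda\}$ and make $p^2$ passes of the following form.

1. Let $A=\sum_{t\in S}\tilde g_t\tilde g_t^\top$, and stop if $A=0$. Let $P=A^{p-1}/\operatorname{tr}A^{p-1}$.
2. Compute scores with $\frac12\tilde g_t^\top P\tilde g_t\le\phi_t\le\tilde g_t^\top P\tilde g_t$.
3. Delete as few elements as possible, largest scores first, so that the remaining scores sum to at most $\lambda$.

If $\lambda\ge\Lambda$, all uncorrupted reports pass the initial test, and their scores always sum to at most $\lambda$. The initial test and each pass therefore delete at most $k_I$ reports. This gives (F2).

For (F1), let $A'\preceq A$ be the matrix after a pass. If $v$ is a unit eigenvector of $A'$ with eigenvalue $\theta$, Jensen's inequality gives $v^\top A^{p-1}v\ge(v^\top Av)^{p-1}\ge\theta^{p-1}$. This proves the first inequality below (cf. Jambulapati et al., 2020), where $\|\cdot\|_p$ is the Schatten norm:
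$$\|A'\|_p^p\le\operatorname{tr}(A^{p-1}A')\le2\lambda\operatorname{tr}A^{p-1}\le2\lambda T^{1/p}\|A\|_p^{p-1}\le4\lambda\|A\|_p^{p-1}.$$
The third inequality uses $\operatorname{rank}A\le T$. So $Y=\|A\|_p/(4\lambda)$ satisfies $Y'\le Y^{1-1/p}$, and initially $Y\le T$. After $p^2$ passes, $Y\le T^{\exp(-p)}\le2$. Hence $\|A\|_{\rm op}\le8\lambda$, and (F1) follows because $\alpha\ge10$.

The scores approximate $\|A^{(p-1)/2}\tilde g_t\|^2/\|A^{(p-1)/2}\|_F^2$. Draw a fresh normalized Gaussian matrix $Q$ with $O(\log(dT/\delta'))$ rows. By the Johnson–Lindenstrauss lemma, with probability $1-\delta'$ left multiplication by $Q$ preserves all these squared norms within a factor $1\pm1/6$. Multiplying the sketched ratios by $5/7$ gives valid scores.

Multiplying one vector by $A$ costs $O(|I|d)$, so a pass costs $\tilde O(|I|d)$. Use $\delta'=\delta/(2i^2)$ in the $i$-th pass of the whole run. Each $Q$ is drawn after its inputs are fixed, so the union bound holds against adaptive adversaries. ∎

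## Appendix B. Proof of Theorem 5.1

We have $E_j(g-h)\le F_j$ on every level. On filtered levels this follows from (F2) and Lemma 4.2 with $\alpha=2$. On the others, $h(I_t)=0$ and Cauchy–Schwarz gives $E_j^2\le2^jV$.

The lag in (2) is at most $\nu\sqrt{M_0}$. Bound the other three terms by Lemma 4.1 with $t_0=0$ and $n=T$. The total coefficient of $\sqrt{M_j}$ is $a_jD$, so
$$R_T(u)\le\sum_j\Big[a_jD\sqrt{M_j}-\frac{a_j}2M_j+(a_jD+F_j)\|y_j\|-\frac{a_j}2\|y_j\|^2+DF_j\Big].$$
Maximize over $M_j$ and $\|y_j\|$, and use $F_j\le a_jD$:
$$R_T(u)\le\sum_j\Big[\frac{a_jD^2}2+\frac{(a_jD+F_j)^2}{2a_j}+DF_j\Big]\le\sum_j\Big[a_jD^2+\frac52DF_j\Big]=D\nu+\frac72D\sum_jF_j.$$

Finally, $F_j\le8\min\{q,2^{j/2}\nu\}$, and the sum of these minima is at most $Lq$. Alternatively, the terms with $2^{j/2}\nu\le q$ form a geometric series with sum below $4q$, and at most $1+\log_2^+(T\nu^2/q^2)$ terms remain. ∎

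## Appendix C. Lower Bounds

In each construction, the random instance satisfies $\mathbb E\sum_t\langle g_t,w_t\rangle=0$. We take $u$ of norm $D$ opposite to $g([T])$, so the expected regret is $D\,\mathbb E\|g([T])\|$. Some fixed instance then attains at least this value.

### Proof of Theorem 5.2

First use independent uniform signs and no corruption. Then $w_t$ is independent of the sign of $g_t$. The variable $X=\|g([T])\|$ has $\mathbb EX^2=V$ and $\mathbb EX^4\le3V^2$. Hölder's inequality gives $\mathbb EX\ge\sqrt{V/3}$.

Next choose a set $B$ of size at most $k$, and signs on $B$ for which the signed sum has norm $\rho$. Multiply these signs by one common uniform sign, and report $0$ on $B$. Use independent uniform signs elsewhere. Again $w_t$ is independent of the sign of $g_t$. Conditioning on the common sign, Jensen's inequality gives $\mathbb E\|g([T])\|\ge\rho$. ∎

### Proof of Theorem 5.3

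We use the classical fact that triangular truncation enlarges the norm of the Hilbert matrix by a logarithm (Kwapień and Pełczyński, 1970). Let $m=\lfloor k/n\rfloor$ and $N=\lfloor T/k\rfloor$. Draw independent uniform signs $\omega_1,\dots,\omega_n$, and for $i\in[n]$ set
$$z_i^-=\sum_{l<i}\frac{\omega_lv_l}{l-i},\qquad z_i^+=\sum_{i<l\le n}\frac{\omega_lv_l}{l-i},\qquad z_i=z_i^-+z_i^+.$$

There are $n$ phases, each made of $m$ groups of $N$ rounds. In each group, one independent uniformly random round is corrupted. In phase $i$,
$$\tilde g_t=-z_i^-/N,\qquad g_t=\tilde g_t+z_i\,\mathbb 1\{t\text{ is corrupted}\}.$$
This uses $nm\le k$ corruptions and $nmN\le T$ rounds. All later gradients and reports are zero.

*Size of the gradients.* Hilbert's inequality states that the matrix with entries $1/(l-i)$ and zero diagonal has operator norm at most $\pi$. So the matrix with columns $z_i$ has norm at most $\pi$. The matrix with columns $z_i^-$ has absolute row and column sums at most $1+\ln n\le\sqrt N$, hence norm at most $\sqrt N$. Accounting for repeated columns,
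$$\sqrt\Lambda\le\pi\sqrt m+\frac{\sqrt{mN}}N\sqrt N=(\pi+1)\sqrt m.$$
Since $k\le2mn$, we get $\sqrt{k\Lambda}\le6m\sqrt n$. Also $V\le n\Lambda\le k\Lambda$.

*Loss of the learner.* The reports do not depend on which rounds are corrupted. Conditional on the signs and the learner's randomness, every gradient of phase $i$ therefore has mean $z_i^+/N$. The reports through phase $i$ depend only on $\omega_l$ with $l<i$. So the iterates of phase $i$ are independent of $z_i^+$, which has mean zero. The learner's expected loss is thus zero.

*Gain of the comparator.* We have $g([T])=m\sum_iz_i^+$. Its $l$-th coordinate has absolute value $m\sum_{i<l}1/(l-i)\ge m\ln l$. Therefore
$$\|g([T])\|\ge\frac{m\ln(n!)}{\sqrt n}\ge\frac{m\sqrt n\ln n}2.$$
Multiplying all gradients and reports by $q/(6m\sqrt n)$ proves the theorem. ∎

### Proof of Corollary 5.4

Playing $0$ gives $R_T(u)\le D\sqrt{T\Lambda}\le\sigma DT$. For the other upper bound, apply Theorem 5.1 with $\nu^2=d\sigma^2T$ and $q^2=k\sigma^2T$. Then $T\nu^2/q^2=d/\varepsilon\le d^2$, which gives the claimed rate.

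For the lower bound, apply Theorem 5.2 to $g_t^0=\sigma\sqrt T\,v_t$ for $t\le\min\{d,T\}$, followed by zeros. The average regret is $\Omega(\sigma D\min\{1,\sqrt{d/T}\})$.

Now let $N_0=\lceil(1+\ln d)^2\rceil$ and $k'=\min\{k,\lfloor T/N_0\rfloor\}$. If $k'\ge\sqrt d$, Theorem 5.3 applies with budget $k'$ and $q=\sigma\sqrt{k'T}$. It gives average regret at least
$$\frac{\sigma D}{24}\sqrt{k'/T}\,\ln d=\Omega\big(\sigma D\min\{1,\sqrt\varepsilon\ln d\}\big).$$
Otherwise, either $k<\sqrt d$, so that $\sqrt\varepsilon\ln d=O(\sqrt{d/T})$, or $T<N_0(\sqrt d+1)=O(d)$. In both cases the first lower bound suffices. ∎

## Appendix D. Proof of Theorem 6.1

**Filtering error.** By (F2), no scale exceeds $\bar q=\max\{\tau,2q^*\}$. Apply Lemma 4.2 to the blocks accepted at each level and scale. With $e=g-h$,
$$\Delta(e)\le2\alpha L(\bar q+\rho)\sqrt{1+\log_2(\bar q/\tau)}.$$
Put $Z=G+2\Delta(e)$. Since $G\le\rho\le q^*$, we have $Z=\tilde O(\tau+q^*)$. If $\tau\ge q^*$, no scale ever doubles, so $\Delta(e)\le4\alpha L\tau$ and $Z\le9\alpha L\tau$.

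Lemma 4.1(c) gives $\|h_t\|\le Z$ and $\sqrt{H_T}\le\min\{\sqrt V+Z,\sqrt TZ\}$. We always have $s\le\tau+2\sqrt{H_T}$, and $s$ at least doubles at each new stage. So there are $\tilde O(1)$ stages. Lemma 4.1(c) also gives
$$R_T(u)\le Z\|u\|+\sum_t\big(\langle h_t,w_t-u\rangle+\langle e_t,w_t\rangle\big).\tag{4}$$

**One epoch.** Consider an epoch $t_0<t\le n+1$ with index $i$. Write $a=\Gamma_i/r_i$ and $\Phi_i=r_i\Gamma_i$. At time $n$, the movement $\sum_jM_j$ is at most $r_i^2$. Each $x_t$ is a sum of at most $L$ distinct increments $x_m-x_{m-\beta(m)}$ with $m\le t$. Hence $\|x_t\|\le\sqrt L\,r_i$ for $t\le n$.

The epoch's error term equals
$$\sum_{t_0<t\le n}\langle e_t,x_t\rangle+\Big[\sum_{t_0<t\le n}\langle e_t,x_{t-1}-x_t\rangle+\langle e_{n+1},x_n\rangle\Big].$$
Bound the first sum by Lemma 4.1(b), and the bracket by Cauchy–Schwarz and Lemma 4.1(c). The total is at most
$$(1+\sqrt2)\Delta(e)\,r_i\sqrt{1+L}\le2\sqrt L\,Zr_i.$$

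Next, use Lemma 4.1(a) together with $\langle h_t,x_{t-1}-x_t\rangle\le\|h_t\|^2/a+\frac a4\|x_t-x_{t-1}\|^2$. Since $s^2/a\le\Phi_i/36$, at any time $t'$ of the epoch with $H_{t'}\le s^2$ we obtain
$$\sum_{t_0<t\le t'}\langle h_t,w_t-u\rangle\le aL\|u\|\max_{t\le t'}\|x_t\|+\frac{\Phi_i}{36}-\frac a4\sum_jM_j,\tag{5}$$
where $M_j$ is evaluated at time $t'$.

If the epoch ends by rule 2, take $t'=n+1$. Update (1) is a projected gradient step from an average of earlier iterates, and projection does not increase norms because $0\in\mathcal W$. So $\|x_{n+1}\|\le\sqrt L\,r_i+s/a\le2\sqrt L\,r_i$, and the right side of (5) is at most
$$2L^{3/2}\|u\|\Gamma_i+\Phi_i/36-\Phi_i/4.$$

For any epoch, we can instead apply (5) to the rounds before the last, if there are any, and bound the last round directly. This gives
$$L^{3/2}\|u\|\Gamma_i+\Phi_i/36+Z(\sqrt L\,r_i+\|u\|).$$

**One stage.** Let the stage have epochs $i=0,\dots,m$. All but the last end by rule 2. Since $\Phi_{i+1}\le4\Phi_i$,
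$$\sum_{i<m}\Phi_i\ge\tfrac14\Big(\sum_{i\le m}\Phi_i-\Phi_0\Big).$$
As $\frac1{16}-\frac1{36}\ge\frac1{32}$, the stage's contribution to the sum in (4) is at most
$$\frac{\Phi_0}{16}+Z\|u\|+\sum_{i\le m}\Big(2L^{3/2}\|u\|\Gamma_i+3\sqrt L\,Zr_i-\frac{r_i\Gamma_i}{32}\Big).$$

Let $K=192L^{3/2}$. Half of the negative term cancels the first positive term when $r_i\ge K\|u\|$. The other half cancels the second when $b_i\ge KZ$. So the contribution is at most
$$r_0\Gamma_0+Z\|u\|+K\|u\|\sum_{i:\,r_i<K\|u\|}\Gamma_i+KZ\sum_{i:\,b_i<KZ}r_i.\tag{6}$$

**Choice of inputs.**

(i) Take $r_i=2^ir/T$ and $b_i=9\alpha LK\tau$. The last sum in (6) is empty. The other sum has at most $1+\log_2^+(KT\|u\|/r)$ terms, each $\tilde O(\tau+\sqrt V)$. Since $s\le\tau+2\sqrt TZ$, we also have $r_0\Gamma_0=\tilde O(r\tau)$.

(ii) Take $r_i=KD$ and $b_i=2^i\tau$. For $\|u\|\le D$, the first sum is empty. The second has at most $1+\log_2^+(KZ/\tau)$ terms. Thus (6) is $\tilde O(D(\tau+\sqrt V+Z))$.

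(iii) Take $r_i=2^ir/T$ and $b_i=\gamma r_i$. The first sum is $\tilde O(\gamma\|u\|+s)$, and the second is at most $2KZ/\gamma$. Thus (6) is
$$\tilde O\big(\gamma r^2+rZ+\|u\|(\gamma r+\sqrt V+Z)+\gamma\|u\|^2+Z^2/\gamma\big).$$
The stated bound follows from the AM–GM inequality and $Z=\tilde O(\gamma r+q^*)$.

Summing over the $\tilde O(1)$ stages proves all three regret bounds.

**Running time.** The blocks of one level have total length at most $T$, and each level repeats a filter call at most $\log_2(\bar q/\tau)$ times in total. With the fast filter, filtering therefore costs $\tilde O(dT)$. Each round also needs $O(dL)$ operations and one projection. ∎

**Remark (small deviations).** The model of Zhang and Cutkosky (2025) also allows deviations $\|\tilde g_t-g_t\|\le G$ outside the $k$ exceptional rounds, with sum at most $kG$. Let $g'$ equal $g$ on the exceptional rounds and $\tilde g$ elsewhere. Then $\|g'_t\|\le2G$, the reports differ from $g'$ in at most $k$ rounds, and $\Delta(g-g')\le LkG$. Applying the filtering bound to $g'$ gives $Z=\tilde O(\tau+kG)$, and $Z\le9\alpha L\tau$ if $\tau\ge2kG$. The rest of the proof is unchanged, so Theorem 6.1 holds in that model with $q^*$ replaced by $2kG$.
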